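\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{df}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{re}{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\def\pf{\noindent{\bf Proof: \ }}
\def\endpf{\hfill\vrule height6pt width6pt depth0pt\medskip}

\title{A short proof of approximate Gaussian isoperimetry for $k\le 2n+1$ sets in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schechtman proved that, for even $k\le 2n$, the least Gaussian boundary measure of a partition of $\R^n$ into $k$ sets of equal Gaussian measure has order $\sqrt{\log k}$. We prove this for all $2\le k\le 2n+1$. The lower bound comes, as before, from the Gaussian isoperimetric inequality. To match it within a factor of $2$, we remove two opposite half-spaces and use induction. A separate argument gives the order $\sqrt{\log k}$ for $2\le k\le 2^n$, on $S^{n-1}$ as well as in $\R^n$.
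\end{abstract}

\section{Introduction}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and divide $\R^n$ into $k\ge2$ cells of measure $1/k$. How small can the walls between the cells be? We measure the walls as in \cite{sc} (see Definition \ref{df:1}), so that the hyperplane $\{x_1=t\}$ has measure $e^{-t^2/2}$. Define $t_k\ge0$ and $h_k$ by
\[
\gamma_1((t_k,\infty))=\frac1k,\qquad h_k=k\,e^{-t_k^2/2}.
\]
Thus $h_k$ is the total boundary measure of $k$ half-spaces, each of measure $1/k$. It has order $\sqrt{\log k}$. By the Gaussian isoperimetric inequality \cite{bo,st}, no cell does better than a half-space. Since a wall serves two cells, the answer is at least $h_k/2$. This observation is credited in \cite{sc} to Mossel. The problem is to find a partition which comes close to this bound.

Schechtman \cite{sc} showed that the Voronoi cells of $\pm e_1,\dots,\pm e_{k/2}$ give the right order for even $k\le 2n$. He wrote the measure of a wall as an integral, which he estimated over several ranges. The exact minimizer was known for $k=2$ and for $k=3$, $n\ge2$ \cite{cch}. Milman and Neeman \cite{mn} have since proved that the Voronoi cells of a centered regular simplex are optimal for every $k\le n+1$. The shortest earlier route to the upper bound that we know is to apply the divergence theorem to each Voronoi cell. This expresses the boundary measure through the expected maximum of $k$ Gaussian variables, which one then estimates. The identity is in Novaga and Song \cite[Lemma 2]{ns}, a closely related formula is in \cite[Section 2]{mn}, and the argument adapts to the cells of $\pm e_i$.

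We use a different partition, for which no integration over the cells or their walls is needed. Two of the cells are the half-spaces $\{x_1>t_k\}$ and $\{x_1<-t_k\}$. The slab between them is divided into $k-2$ cells in the same way, using the remaining coordinates. Since $\gamma_n$ is a product measure, the walls have measure at most
\[
\frac2k\,h_k+\Big(1-\frac2k\Big)h_{k-2}\le h_k.
\]
So the upper and lower bounds agree within a factor of $2$ before any estimate of $h_k$ is made.

\medskip
\noindent{\bf Main Result} {\em Let $2\le k\le 2n+1$. The infimum of the Gaussian boundary measure, over all partitions of $\R^n$ into $k$ sets of Gaussian measure $1/k$, lies between $h_k/2$ and $h_k$. In particular, it lies between $\frac45\sqrt{\log k}$ and $2\sqrt{\pi\log k}$.}
\medskip

The price of the simplification is in the constant: Voronoi cells give the upper bound $\sqrt{2\pi\log k}$. Removing cells one after another is a familiar device in the theory of random partitions, where the sets removed are random balls or translates; see \cite{cc,korw} and \cite[Section 1.7.2]{na}. We have not seen its deterministic form with coordinate half-spaces used for this problem.

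The proof of the Main Result ends with Corollary \ref{co:1}. The rest of the note concerns the spherical version stated in \cite{sc}. Our cells are not cones, so there we remove random caps instead (Proposition \ref{pr:2}). This works for $k\le2^n$ and also answers the question about $k=2^n$ which closes \cite{sc} (Remark \ref{re:1}).

\section{Approximate isoperimetry by removing cells}

We first record the size of $h_k$. The estimate is standard; the use of Jensen's inequality below appears, for instance, in \cite[(23)]{ns}.

\begin{lm}\label{lm:1}
The sequence $(h_k)_{k\ge2}$ is increasing, and $\frac85\sqrt{\log k}\le h_k\le2\sqrt{\pi\log k}$.
\end{lm}

\pf Let $g$ be an $N(0,1)$ variable and put $m=\E(g\mid g>t_k)=h_k/\sqrt{2\pi}$. This conditional mean increases with $t_k$, hence with $k$. By Jensen's inequality,
\[
e^{m^2}\le\E(e^{mg}\mid g>t_k)\le k\,\E e^{mg}=ke^{m^2/2},
\]
so $m\le\sqrt{2\log k}$. Since $0\le t_k\le m$ and $\sqrt{2\pi}\,m\le1+\pi m^2/2\le e^{\pi m^2/2}$,
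\[
k=\sqrt{2\pi}\,m\,e^{t_k^2/2}\le e^{(\pi+1)m^2/2},
\]
so $m\ge\frac23\sqrt{\log k}$. Multiply both bounds by $\sqrt{2\pi}$. \endpf

We use the notion of boundary measure from \cite{sc}.\footnote{The formula in the February 2011 version of \cite{sc} has an extra term $-\gamma_n(A)$ in the numerator. This is a misprint, as the example of a hyperplane given there shows.} For a set $B$, write $B_\e=\{x:\ d(x,B)<\e\}$.

\begin{df}\label{df:1}
For a partition $A=\{A_1,\dots,A_k\}$ of $\R^n$ into measurable cells, set
\[
\partial_\e A=\bigcup_{i=1}^k\big(A_i\cap(A_i^c)_\e\big),\qquad
\gamma_{n-1}(\partial A)=\liminf_{\e\to0^+}\frac{\gamma_n(\partial_\e A)}{\sqrt{2/\pi}\,\e}.
\]
\end{df}

A point lies outside $\partial_\e A$ exactly when the open $\e$-ball around it is contained in one cell. The next proposition is the whole construction.

\begin{pr}\label{pr:1}
If $2\le k\le2n+1$, there is a partition $A$ of $\R^n$ into $k$ products of intervals, each of measure $1/k$, with $\gamma_{n-1}(\partial A)\le h_k$.
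\end{pr}

\pf Write $t=t_k$. For $k=2,3$, cut along $\{|x_1|=t\}$. The boundary measure is then $(k-1)e^{-t^2/2}\le h_k$.

For $k\ge4$ we have $2\le k-2\le2(n-1)+1$. By induction there is a partition $B=\{B_1,\dots,B_{k-2}\}$ of $\R^{n-1}$ as in the statement. Let $A$ consist of
\[
\{x_1>t\},\qquad\{x_1<-t\},\qquad[-t,t]\times B_j\quad(1\le j\le k-2).
\]
Since $\gamma_1([-t,t])=1-2/k$, every cell has measure $1/k$. An $\e$-ball which meets two cells either meets one of the hyperplanes $\{x_1=\pm t\}$, or lies in the slab and has a projection meeting two of the $B_j$. Hence
\[
\partial_\e A\subset\big\{x:\ \big||x_1|-t\big|<\e\big\}\ \cup\ \big([-t,t]\times\partial_\e B\big).
\]
Take measures and divide by $\sqrt{2/\pi}\,\e$. The contribution of the first set converges to $2e^{-t^2/2}$, so
\[
\gamma_{n-1}(\partial A)\le2e^{-t^2/2}+\Big(1-\frac2k\Big)\gamma_{n-2}(\partial B)
\le\frac2k\,h_k+\Big(1-\frac2k\Big)h_{k-2}\le h_k.
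\]
\endpf

\begin{co}\label{co:1}
Let $k\ge2$.\\
(1) Every partition $A$ of $\R^n$ into $k$ sets of measure $1/k$ satisfies $\gamma_{n-1}(\partial A)\ge h_k/2\ge\frac45\sqrt{\log k}$.\\
(2) If $k\le2n+1$, some such partition satisfies $\gamma_{n-1}(\partial A)\le h_k\le2\sqrt{\pi\log k}$.
\end{co}

\pf For (1) we argue as in \cite{sc}. The Gaussian isoperimetric inequality \cite{bo,st} states that if $\gamma_n(B)=\gamma_1((-\infty,t])$, then $\gamma_n(B_\e)\ge\gamma_1((-\infty,t+\e])$ for all $\e>0$. Apply it to $B=A_i^c$ with $t=t_k$, and sum over $i$:
\[
\gamma_n(\partial_\e A)=\sum_{i=1}^k\gamma_n\big((A_i^c)_\e\setminus A_i^c\big)
\ge k\,\gamma_1([t_k,t_k+\e])=\frac{h_k}{\sqrt{2\pi}}\,\e+o(\e).
\]
Thus $\gamma_{n-1}(\partial A)\ge h_k/2$. The other inequalities are Proposition \ref{pr:1} and Lemma \ref{lm:1}. \endpf

This proves the Main Result. We turn to the sphere $S^{n-1}$, $n\ge2$, with its geodesic distance $d$ and its uniform probability measure $\sigma_n$. Define $\partial_\e A$ as above and, keeping the normalization of \cite{sc}, put
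\[
p(A)=\liminf_{\e\to0^+}\frac{\sigma_n(\partial_\e A)}{\e},\qquad
\sigma_{n-1}(\partial A)=\frac{p(A)}{\sqrt{2n/\pi}}.
\]
In \cite{sc}, part (2) of the following proposition is stated for even $k\le 2n$.

\begin{pr}\label{pr:2}
There are absolute constants $c,C>0$ such that for all $n,k\ge2$:\\
(1) Every partition $A$ of $S^{n-1}$ into $k$ sets of measure $1/k$ satisfies $\sigma_{n-1}(\partial A)\ge c\sqrt{\log k}$.\\
(2) If $k\le2^n$, some such partition satisfies $\sigma_{n-1}(\partial A)\le C\sqrt{\log k}$.
\end{pr}

\pf Let $v(s)$ be the measure of a cap of radius $s$, so that $v'(s)$ is proportional to $\sin^{n-2}s$. Choose $r\le\pi/2$ with $v(r)=1/k$. The role of $h_k$ is played by $H=kv'(r)=v'(r)/v(r)$.

The spherical isoperimetric inequality (see \cite{flm}) states that caps minimize $\sigma_n(B_\e)$ among all sets $B$ of a given measure. As in Corollary \ref{co:1}, it gives $\sigma_n(\partial_\e A)\ge k(v(r)-v(r-\e))$ for $\e<r$. Hence $p(A)\ge H$ for every partition as in (1).

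Next we find such a partition with $p(A)\le4H$, starting from the random ball partition of \cite{cc}. Let $z_1,z_2,\dots$ be independent uniform points of the sphere. Put $x$ in $D_j$ if $j$ is the first index with $d(x,z_j)\le r$. Almost surely the $z_j$ are dense, so by compactness the nonempty $D_j$ form a finite partition $D$. Fix $x$, and consider the first $z_j$ within distance $r+\e$ of $x$. With probability $v(r-\e)/v(r+\e)$ it is within distance $r-\e$, and then the open $\e$-ball around $x$ lies in $D_j$. Therefore
\[
\E\,\sigma_n(\partial_\e D)\le1-\frac{v(r-\e)}{v(r+\e)}=2H\e+o(\e).
\]
By Fatou's lemma we can fix a realization with $p(D)\le2H$.

To obtain cells of equal measure, define $F(x)=2j+d(x,z_j)$ for $x\in D_j$. The level sets of $F$ are null, so cutting at $k-1$ suitable levels gives a partition $A$ into $k$ sets of measure $1/k$. Each of these levels can be taken to be $2j+s$ with $0\le s\le r$, and the corresponding cut lies in $\{x:\ d(x,z_j)=s\}$. An $\e$-ball which is contained in one $D_j$ and meets two cells of $A$ must meet one of these $k-1$ subspheres. The $\e$-neighborhood of each has measure at most $2\e v'(r)+o(\e)$, because $v'$ is nondecreasing on $[0,r]$. Thus
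\[
p(A)\le p(D)+2(k-1)v'(r)\le4H.
\]

It remains to estimate $H$. The mean of $x_1$ over the cap of radius $s$ centered at $e_1$ is
\[
M(s)=\frac1{v(s)}\int_0^sv'(u)\cos u\,du=\frac{\sin s}{n-1}\cdot\frac{v'(s)}{v(s)}.
\]
This mean decreases in $s$ and is at least $\cos s$. So on $(0,\pi/2]$ the function $v'/v$ decreases and is at least $(n-1)\cot s$. Its integral over $[r,\pi/2]$ is $\log(k/2)$, whence
\begin{equation}\label{eq:1}
(n-1)\log\frac1{\sin r}\le\log\frac k2\le\Big(\frac\pi2-r\Big)H\le H\cot r\le\frac{H^2}{n-1}.
\end{equation}
This proves (1) for $k\ge3$. For $k=2$ we have $H=2v'(\pi/2)=2/\int_0^\pi\sin^{n-2}u\,du$, which has order $\sqrt n$ by Wallis' formula.

Finally, $\int x_1^{2j}d\sigma_n=\E g^{2j}/\big(n(n+2)\cdots(n+2j-2)\big)\le n^{-j}\E g^{2j}$, so $\int e^{\lambda x_1}d\sigma_n\le e^{\lambda^2/(2n)}$. Jensen's inequality, used as in Lemma \ref{lm:1} with $\lambda=nM(r)$, gives $M(r)\le\sqrt{(2\log k)/n}$. If $k\le2^n$, then $\sin r\ge1/2$ by (\ref{eq:1}). Hence $H=(n-1)M(r)/\sin r\le2\sqrt{2n\log k}$, which proves (2). \endpf

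\begin{re}\label{re:1}
{\rm The $2^n$ orthants of $\R^n$ have boundary measure $n$, and Schechtman \cite[Remark 1]{sc} asked whether this order is optimal for $k=2^n$. It is not. Let $n\ge 2$ and $2\le k\le2^n$, and let $A$ be the partition constructed in Proposition \ref{pr:2}. The cones over its cells form a partition $\tilde A$ of $\R^n$ into $k$ sets of Gaussian measure $1/k$. The cells of $A$ are finite Boolean combinations of caps, so the boundary measures of $A$ and $\tilde A$ are ordinary surface integrals. If $a$ is the area of the walls of $A$, polar coordinates give
\[
\gamma_{n-1}(\partial\tilde A)=\frac{a}{{\rm area}(S^{n-2})}=\frac{p(A)}{2v'(\pi/2)}\le C'\sqrt{\log k}
\]
with an absolute constant $C'$. By Corollary \ref{co:1}(1), the optimal order in $\R^n$ is therefore $\sqrt{\log k}$ for all $2\le k\le2^n$. For $k=2^n$ it is $\sqrt n$.}
\end{re}

\end{document}
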